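\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\prob}{\textsc{Rec-APC}}
\newcommand{\bb}{\bm b}
\newcommand{\bP}{\bm P}
\newcommand{\bB}{\bm B}
\newcommand{\bq}{\bm q}
\newcommand{\bw}{\bm w}
\newcommand{\by}{\bm y}
\newcommand{\vs}{V^\star}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\newcommand{\proofof}[2]{\textbf{\textup{Proof of #1~\ref{#2}}}}

\title{Exact Recommendation Planning under Churn\\ with Few User Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
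\maketitle

\begin{abstract}
In the \prob{} model of Keinan and Ben-Porat, a recommender serves an anonymous user of hidden type, who leaves after the first dislike. We study exact planning in this model, with like-probabilities strictly between zero and one. We show that an optimal sequence of recommendations can be reconstructed backward, without error, from a rough estimate of the belief at which it ends. The accuracy required does not depend on the length of the sequence.

For any fixed number of types, this gives an exactly optimal infinite-horizon policy on every well-separated instance. The runtime is polynomial in the input length, in $1/c$, where $c$ is the separator of the instance, and in $1/\gamma$, where $\gamma$ is the least relative gap between distinct like-probabilities of one type. The dependence on $\gamma$ can be removed for two types. For any fixed number of types, it can be removed with high probability by randomly perturbing the prior alone. It cannot be removed in the worst case unless P${}={}$NP: planning is NP-complete with three types and polynomially bounded $1/c$. Under the Exponential Time Hypothesis, the degree of the polynomial must grow at least linearly with the number of types.
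\end{abstract}

\section{Introduction}

A recommender system (RS) that cannot identify its users must work from a description of the population, such as a short list of personas and their tastes. Each liked item reveals something about the current user, and each disliked item may end the visit. Keinan and Ben-Porat~\cite{KB} capture this situation in the \prob{} model. A user's type is drawn from a known prior, the RS recommends one category per round, and the goal is to maximize the expected number of likes before the first dislike.

They prove that optimal policies eventually repeat one category on \emph{well-separated} instances. They leave open whether an optimal policy can be computed in polynomial time or is hard to compute. The question is nontrivial even for a handful of personas and a large catalog. Their exact finite-horizon algorithm is exponential in the number of categories. Their algorithm for few types rounds beliefs to a grid and takes time polynomial in $1/\varepsilon$ to reach accuracy $\varepsilon$. A decision in round $t$ has an effect on the value that is exponentially small in $t$, so this guarantee requires exponentially fine grids to identify late decisions.

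In this paper, we show that rounding causes no loss if the policy is built backward in time. When the session is read forward, two recommendations may be almost tied. When it is read backward, each optimal recommendation is identified with a margin, and rounding errors do not accumulate.

\subsection{Our contribution}

We make three contributions. Throughout, like-probabilities lie strictly between zero and one.

The first contribution is structural. Let $\gamma$, the \emph{resolution} of an instance, be the least relative gap between two distinct like-probabilities of the same type. Consider a policy that is best among those that are constant after round $T$. We prove that it is determined by its final category and by any estimate of its belief after round $T$ with relative accuracy about $\gamma/4$ (Theorem~\ref{thm:decode}). This holds for every $T$ and every prior, with no separation assumption.

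The second contribution is algorithmic. Write $c$ for the separator of~\cite{KB}, which is positive exactly on well-separated instances.

\begin{theorem}[Informal statement of Theorem~\ref{thm:exact}]
Fix the number of user types. On well-separated instances, an exactly optimal infinite policy can be computed in time polynomial in the input length, $1/c$ and $1/\gamma$.
\end{theorem}

If all like-probabilities are multiples of $1/Q$, a well-separated instance has $c,\gamma\ge1/Q$, so the algorithm is pseudo-polynomial. On instances that are not well-separated, it returns an $\varepsilon$-optimal policy in time polynomial in the input length, $1/\gamma$, $1/(1-p_{\max})$ and $\log(1/\varepsilon)$, where $p_{\max}$ is the largest like-probability. This last guarantee allows any number of types, provided that the matrix of log-probabilities has bounded rank (Corollary~\ref{cor:eps}).

The third contribution determines when the dependence on $\gamma$ is necessary. It is unnecessary for two types (Proposition~\ref{prop:two}). For any fixed number of types, it is unnecessary with high probability once the prior is randomly perturbed, even if the preferences are adversarial (Theorem~\ref{thm:smooth}). The worst case is different.

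\begin{theorem}[Informal statement of Theorem~\ref{thm:hard}]
Exact planning is NP-complete on well-separated instances with three user types and polynomially bounded $1/c$.
\end{theorem}

Thus, for a fixed number of types and polynomially bounded $1/c$, we answer the question of~\cite{KB} in both directions. Hard instances exist, but they need at least three types, nearly equal like-probabilities, and a finely tuned prior. We also show that the exponent of the runtime must grow with the number of types under the Exponential Time Hypothesis (Proposition~\ref{prop:eth}).

\subsection{Related work}

Our results relate to two lines of research and borrow several standard tools.

\paragraph{Planning under partial observability}
\prob{} is a partially observable Markov decision process (POMDP). Finite-horizon POMDPs have piecewise linear value functions~\cite{SS}, but exact planning is PSPACE-hard for finite horizons~\cite{PT} and undecidable for infinite ones~\cite{MHC}. Approximation is efficient when the reachable beliefs have a small cover or the model has low rank~\cite{HLR,EKM}. For a fixed number of states, these bounds are polynomial in $1/\varepsilon$. Wu and He~\cite{WH} optimize switched linear systems exactly by maintaining convex hulls. Their polynomial bound for commuting matrices fixes the number of matrices, which here is the number of categories. Bahmani et al.~\cite{BPS} solve MDPs with several discount factors exactly, under a spacing assumption similar to ours. Their discount factors do not depend on the actions, so the planner cannot steer the relative weights of the principals.

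\paragraph{Tools from other areas}
The first-order condition behind Lemma~\ref{lem:winner} is the inequality that defines proportional fairness~\cite{Kelly} and characterizes log-optimal portfolios~\cite{BC}. Guessing an endpoint and following a necessary condition from it is the shooting method of optimal control. Our list of guesses is built by trimming, as in approximation schemes for knapsack~\cite{IK}. Smoothed analysis is due to Spielman and Teng~\cite{ST}, and Beier and V\"ocking~\cite{BV} connect it to pseudo-polynomial algorithms for binary optimization. What is new here is that shooting from an \emph{inexact} endpoint recovers the \emph{exact} optimum.

\paragraph{Sessions that end at a failure}
Berry and Fristedt~\cite{BF}, extending work of Berry and Viscusi, maximize the payoff before the first failure in a Bernoulli bandit. They show that a single arm is optimal for independent arms and superregular discounting. Latent types make the arms dependent. Ben-Porat et al.~\cite{BCL} solve the case of two types and two categories in closed form, and give a planning algorithm for two categories and more types.

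The closest work is that of Keinan and Ben-Porat~\cite{KB}. With $|K|$ categories and $|M|$ types, their finite-horizon algorithm has exponent $|K|+1$ in the horizon, and their discretization has exponent $2|M|-2$ in $1/\varepsilon$. Their branch-and-bound algorithm has no polynomial runtime guarantee. We use their model, and we use three of their results in Subsection~\ref{sec:infinite}.

\section{Problem Definition}

This section recalls the model, defines our parameters, and proves the optimality condition on which our algorithms rest.

\subsection{The Model}

An instance is a tuple $\langle M,K,\bq,\bP\rangle$. Here $M=\{1,\dots,n\}$ is the set of user types, $K$ is the set of categories, $\bq$ is a prior on $M$ with full support, and $\bP\in(0,1)^{K\times M}$. A user of type $m$ likes category $k$ with probability $\bP(k,m)$. A like earns one unit of reward, and a dislike ends the session. A policy is therefore a sequence $\pi=(\pi_t)_{t\ge1}$ of categories.

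We assume that $n,|K|\ge2$ and, after deleting duplicates, that the rows $\bP_k$ of $\bP$ are distinct. Inputs are rational and have total encoding length $L$. In particular, every entry of $\bq$, $\bP$ and $1-\bP$ is at least $e^{-L}$. Our structural statements also hold for real priors.

\paragraph{Useful notation}
Products and quotients of vectors are taken coordinatewise. For a policy $\pi$, let
\[
\bw_t=\bq\,\bP_{\pi_1}\cdots\bP_{\pi_t},\qquad \by_t=\sum_{s\ge t}\bw_s .
\]
Then $\bw_t(m)$ is the probability that the user has type $m$ and likes the first $t$ recommendations. The belief after $t$ likes is $\bb_t=\bw_t/\|\bw_t\|_1$. We call $\by_t$ the \emph{remaining engagement}, since it splits the expected reward from round $t$ onward among the types. The value of $\pi$ is $V^\pi=\|\by_1\|_1$. We write $\vs$ for the optimal value and $\vs(\bb)$ for the optimal value under prior $\bb$.

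Let $\Pi_T$ be the set of policies with $\pi_{T+1}=\pi_{T+2}=\cdots$. A policy is \emph{$T$-optimal} if it maximizes $V^\pi$ over $\Pi_T$.

We compare positive vectors in Hilbert's projective metric,
\[
\dist(\bm u,\bm v)=\max_m\ln\frac{\bm u(m)}{\bm v(m)}-\min_m\ln\frac{\bm u(m)}{\bm v(m)} .
\]
This distance is unchanged if we rescale either vector, or multiply both by the same positive vector. In logarithmic coordinates it comes from a norm on $\mathbb R^M/\mathbb R\bm1$. We use the standard \emph{packing bound}: in a $d$-dimensional normed space, a ball of radius $R$ contains at most $(1+2R/\delta)^d$ points with pairwise distances above $\delta$.

\subsection{Parameters of an Instance}

\begin{definition}[Separator~\cite{KB}]
The \emph{separator} $c$ is the largest number such that any two entries in one row of $\bP$ differ by at least $c$, the two largest entries of each column differ by at least $c$, and $p_{\max}:=\max_{k,m}\bP(k,m)\le1-c$. The instance is \emph{well-separated} if $c>0$.
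\end{definition}

\begin{definition}[Resolution]
The \emph{resolution} $\gamma$ is the largest number in $(0,1]$ such that $\bP(b,m)>\bP(a,m)$ implies $\bP(b,m)\ge(1+\gamma)\bP(a,m)$, for all $a,b\in K$ and $m\in M$.
\end{definition}

Equal entries are allowed in this definition, so every instance has positive resolution.

\begin{definition}[Log-rank]
The \emph{log-rank} $d$ is the dimension of the span of $\{\ln\bP_a-\ln\bP_b:a,b\in K\}$ in $\mathbb R^M/\mathbb R\bm1$.
\end{definition}

We always have $d\le\min\{n,|K|\}-1$. In a latent factor model in which $\ln\bP(k,m)$ is an inner product of embeddings, $d$ is at most the embedding dimension.

\subsection{A Robust Optimality Condition}

For a positive vector $\by$ and categories $a,b$, define the score
\[
S_{\by}(a,b)=\sum_{m\in M}\by(m)\,\frac{\bP(a,m)-\bP(b,m)}{\bP(a,m)+\bP(b,m)} .
\]
Call $a$ the \emph{$\by$-winner} if $S_{\by}(a,b)>0$ for all $b\ne a$. The score is antisymmetric, so there is at most one winner. The procedure $\textsc{Winner}(\by)$ scans $K$ once, replacing its current category $a$ by the next category $b$ whenever $S_{\by}(b,a)>0$. It returns the winner if one exists.

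\begin{lemma}\label{lem:winner}
Let $\pi$ be $T$-optimal and let $1\le t\le T$. If $\dist(\hat\by,\by_t)\le\gamma/4$, then $\pi_t$ is the $\hat\by$-winner.
\end{lemma}

The remaining engagement already includes the effect of $\pi_t$, so it is tilted toward the types that like $\pi_t$. This tilt gives $\pi_t$ a margin even when another category has the same value.

\begin{proof}[\proofof{Lemma}{lem:winner}]
Let $a=\pi_t$, fix $b\ne a$, and put $r_m=\bP(b,m)/\bP(a,m)$. Recommending $b$ in round $t$ and changing nothing else gives a policy in $\Pi_T$. This change multiplies $\bw_s(m)$ by $r_m$ for all $s\ge t$. By optimality,
\begin{equation}\label{eq:foc}
\sum_m\by_t(m)(1-r_m)\ge0 .
\end{equation}
Rescale $\hat\by$ so that $\hat\by(m)=\theta_m\by_t(m)$ with $1\le\theta_m\le e^{\gamma/4}<1+\gamma/2$. Then
\[
2S_{\hat\by}(a,b)-\sum_m\by_t(m)(1-r_m)=\sum_m\by_t(m)\,(1-r_m)\left(\frac{2\theta_m}{1+r_m}-1\right).
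\]
If $r_m<1$, both factors in parentheses are positive. If $r_m>1$, then $1+r_m\ge2+\gamma>2\theta_m$, and both are negative. The rows are distinct, so some $r_m\ne1$ and the right-hand side is positive. Together with~\eqref{eq:foc}, this gives $S_{\hat\by}(a,b)>0$.
\end{proof}

\begin{example}
Take the instance of \cite[Example~1]{KB}, with $\bP_{k_1}=(0.95,0.1)$, $\bP_{k_2}=(0.79,0.81)$ and a uniform prior. The optimal policy repeats $k_1$. It has $\by_1=(9.5,1/18)$ and $S_{\by_1}(k_1,k_2)\approx0.83$. The myopic policy repeats $k_2$ and earns less than half as much. Yet it has $\by_1\approx(1.88,2.13)$ and $S_{\by_1}(k_2,k_1)\approx1.49$, and $k_2$ also wins in all its later rounds. The condition is thus necessary but not sufficient, and a search over candidates is still needed.
\end{example}

\section{Warm-Up: Two User Types}

With two types, beliefs are ordered, and Lemma~\ref{lem:winner} forces optimal recommendations to respect the order. This keeps exact value iteration small at any resolution.

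\begin{proposition}\label{prop:two}
If $n=2$, a $T$-optimal policy can be computed in time $\poly(L,T)$.
\end{proposition}

\begin{proof}[\proofof{Proposition}{prop:two}]
Discard every row that is coordinatewise dominated by another row. Order the rest so that $\bP(k,1)$ strictly increases and $\bP(k,2)$ strictly decreases in $k$. Then $r_k=\bP(k,1)/\bP(k,2)$ strictly increases. Let $\alpha^\pi_m$ be the value of $\pi$ for type $m$, and for $x>0$ let
\[
U_j(x)=\max_{\pi\in\Pi_j}\,(x\alpha^\pi_1+\alpha^\pi_2).
\]

Fix $j\ge1$ and $x<x'$. Let $\pi$ and $\pi'$ attain $U_j(x)$ and $U_j(x')$, with first categories $a$ and $b$. We claim that $a\le b$. Adding the two optimality inequalities gives $\alpha_1^{\pi'}\ge\alpha_1^\pi$, and optimality of $\pi$ then gives $\alpha_2^{\pi'}\le\alpha_2^\pi$. Hence their remaining engagements satisfy $\by'_1(1)/\by'_1(2)>\by_1(1)/\by_1(2)$. If $a>b$, then $S_{\by}(a,b)$ has a positive coefficient on $\by(1)$ and a negative one on $\by(2)$. Lemma~\ref{lem:winner} gives $S_{\by_1}(a,b)>0$, so $S_{\by_1'}(a,b)>0$. This contradicts Lemma~\ref{lem:winner} for $\pi'$.

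Let $I_k$ be the set of $x$ at which some maximizer starts with $k$. By the claim, these sets are intervals, arranged in increasing order. On $I_k$,
\[
U_j(x)=\bP(k,2)\bigl(1+r_kx+U_{j-1}(r_kx)\bigr).
\]
The intervals $r_kI_k$ are disjoint. Each breakpoint of $U_{j-1}$ therefore produces at most one breakpoint of $U_j$ in the interiors of the $I_k$, and the endpoints add at most $|K|-1$. Since $U_0$ has at most $|K|$ linear pieces, $U_j$ has at most $(j+1)|K|$. We compute $U_0,\dots,U_T$ as upper envelopes of lines, storing a policy with each line. All coefficients have $\poly(L,T)$ bits.
\end{proof}

\section{Decoding Optimal Policies Backward}

We now allow any number of types. By Lemma~\ref{lem:winner}, $\by_t$ determines $\pi_t$. Given $\pi_t$, we can undo the Bayesian update of round $t$ and move to round $t-1$. Algorithm~\ref{alg:decode} repeats this step, starting from an estimate of $\bw_T$.

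\begin{algorithm}[ht]
\caption{$\textsc{Decode}(\hat\bw,k,T)$}\label{alg:decode}
\begin{algorithmic}[1]
\STATE $\hat\by\gets\hat\bw/(\bm1-\bP_k)$
\FOR{$t=T,T-1,\dots,1$}
\STATE $\hat\pi_t\gets\textsc{Winner}(\hat\by)$
\STATE $\hat\bw\gets\hat\bw/\bP_{\hat\pi_t}$
\STATE $\hat\by\gets\hat\by+\hat\bw$
\ENDFOR
\STATE \textbf{Return} $(\hat\pi_1,\dots,\hat\pi_T,k,k,\dots)$
\end{algorithmic}
\end{algorithm}

Call $\pi\in\Pi_T$ \emph{$\delta$-stable} if, for each $1\le t\le T$, the category $\pi_t$ is the $\hat\by$-winner for all $\hat\by$ with $\dist(\hat\by,\by_t)\le\delta$.

\begin{theorem}\label{thm:decode}
If $\pi\in\Pi_T$ is $\delta$-stable and $\dist(\hat\bw,\bw_T)\le\delta$, then $\textsc{Decode}(\hat\bw,\pi_{T+1},T)=\pi$. Every $T$-optimal policy is $(\gamma/4)$-stable.
\end{theorem}

\begin{proof}[\proofof{Theorem}{thm:decode}]
The second statement is Lemma~\ref{lem:winner}. For the first, write the input as $\hat\bw=\bm\theta\bw_T$. We claim that iteration $t$ starts with $\hat\bw=\bm\theta\bw_t$ and $\hat\by=\bm\theta\by_t$, for this same vector $\bm\theta$. This holds for $t=T$, because $\by_T=\bw_T/(\bm1-\bP_{\pi_{T+1}})$. If it holds for $t$, then $\dist(\hat\by,\by_t)=\dist(\bm\theta,\bm1)\le\delta$, so $\hat\pi_t=\pi_t$. The updates then produce $\bm\theta\bw_{t-1}$ and $\bm\theta(\by_t+\bw_{t-1})=\bm\theta\by_{t-1}$.
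\end{proof}

Although $\Pi_T$ contains $|K|^{T+1}$ policies, few of them are ever optimal.

\begin{corollary}\label{cor:count}
For a given $\bP$, at most $|K|\,(1+8(T+1)L/\gamma)^{n-1}$ policies are $T$-optimal for some prior with entries at least $e^{-L}$.
\end{corollary}

\begin{proof}[\proofof{Corollary}{cor:count}]
Choose one such prior for each policy. By Theorem~\ref{thm:decode}, distinct policies with the same final category have vectors $\bw_T$ more than $\gamma/4$ apart. All these vectors are within $(T+1)L$ of $\bm1$. Apply the packing bound.
\end{proof}

A related fact, which does not involve $\gamma$, is that optimal belief walks never merge. We use it in Subsection~\ref{sec:smooth}.

\begin{proposition}\label{prop:merge}
Let $\pi$ and $\pi'$ be $T$-optimal for priors $\bq$ and $\bq'$, and let $1\le t\le T$. If $\by_t$ and $\by'_t$ are proportional, or if $\bb_t=\bb'_t$, then $\bq=\bq'$ and $\pi_s=\pi'_s$ for all $s\le t$.
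\end{proposition}

\begin{proof}[\proofof{Proposition}{prop:merge}]
In the first case, rescale $\bq'$ so that $\by_t=\by'_t=\by$. The vectors $\bm u=\by/\bw_t$ and $\bm u'=\by/\bw'_t$ depend only on the recommendations after round $t$. Exchanging these suffixes gives policies in $\Pi_T$, so $\|\bw_t\bm u'\|_1\le\|\by\|_1$ and $\|\bw'_t\bm u\|_1\le\|\by\|_1$. Adding these inequalities yields
\[
\sum_m\by(m)\left(\frac{\bm u'(m)}{\bm u(m)}+\frac{\bm u(m)}{\bm u'(m)}-2\right)\le0 .
\]
Every term is nonnegative, so $\bm u=\bm u'$ and $\bw_t=\bw'_t$. Lemma~\ref{lem:winner} gives $\pi_t=\pi'_t$, and hence $\bw_{t-1}=\bw'_{t-1}$ and $\by_{t-1}=\by'_{t-1}$. Repeating this step shows that the prefixes and the priors agree.

If $\bb_t=\bb'_t$, replace the suffix of $\pi'$ after round $t$ by that of $\pi$. Both suffixes are $(T-t)$-optimal for this belief, so the new policy is $T$-optimal for $\bq'$, and the first case applies.
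\end{proof}

\section{An Exact Algorithm}

It remains to find a good estimate of the final belief. Algorithm~\ref{alg:plan} builds a coarse cover of all reachable final beliefs, decodes each of them, and keeps the best policy. We analyze it for a given $T$, then choose $T$ to obtain a globally optimal policy, and finally treat perturbed priors.

\begin{algorithm}[ht]
\caption{Exact planning for \prob}\label{alg:plan}
\begin{algorithmic}[1]
\REQUIRE Instance $\langle M,K,\bq,\bP\rangle$, integer $T\ge1$, rational $\delta\in(0,1]$
\STATE $W_0\gets\{\bq\}$
\FOR{$t=1,\dots,T$}
\STATE Greedily choose a maximal subset $W_t$ of $\{\bw\bP_k:\bw\in W_{t-1},\,k\in K\}$ with pairwise distances above $\ln(1+\delta/T)$
\ENDFOR
\STATE \textbf{Return} a policy of highest value under $\bq$ in $\{\textsc{Decode}(\hat\bw,k,T):\hat\bw\in W_T,\,k\in K\}$
\end{algorithmic}
\end{algorithm}

\subsection{Finite Prefixes}

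\begin{theorem}\label{thm:finite}
Algorithm~\ref{alg:plan} performs $(9T^2L/\delta)^{2d}\poly(L,T)$ arithmetic operations. It returns a $T$-optimal policy whenever some $T$-optimal policy is $\delta$-stable. With $\delta=\gamma/4$, it returns a $T$-optimal policy on every instance, in time $(36T^2L/\gamma)^{2d}\poly(L,T)$.
\end{theorem}

\begin{proof}[\proofof{Theorem}{thm:finite}]
Multiplication by $\bP_k$ preserves distances, and every discarded vector is within $\delta/T$ of a retained one. By induction, the vector $\bw_t$ of any policy is within $t\delta/T$ of $W_t$. By Theorem~\ref{thm:decode}, every $\delta$-stable policy is among those decoded. This proves both correctness claims.

Fix any $k\in K$. In logarithmic coordinates, $W_t$ lies in a $d$-dimensional affine space through $\bq\bP_k^t$. It lies within distance $2TL$ of that point, because $\dist(\bP_a,\bP_k)\le2L$ for all $a$. Since $\ln(1+\delta/T)\ge\delta/(2T)$, the packing bound gives $|W_t|\le(9T^2L/\delta)^d$. The greedy selection makes at most $|K||W_{t-1}||W_t|$ distance tests, and each test is rational after exponentiation. Decoding and evaluating a policy take $\poly(L,T)$ operations, as its tail is a geometric series. For $\delta=\gamma/4$, all numbers have $\poly(L,T)$ bits.
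\end{proof}

Rounds after $T$ contribute at most $p_{\max}^T/(1-p_{\max})$ to the value of any policy. Taking $T=\lceil\frac1{1-p_{\max}}\ln\frac1{\varepsilon(1-p_{\max})}\rceil$ therefore gives the following.

\begin{corollary}\label{cor:eps}
For every instance and every $\varepsilon\in(0,1)$, a policy of value at least $\vs-\varepsilon$ can be computed in time $\bigl(\frac{L\log(2/\varepsilon)}{\gamma(1-p_{\max})}\bigr)^{O(d+1)}$.
\end{corollary}

\subsection{The Infinite Horizon in Well-Separated Instances}\label{sec:infinite}

For exact optimality we need a quantitative version of the convergence theorem of~\cite{KB}. We use the following facts about the beliefs $\bb_t$ of an optimal policy in a well-separated instance.
\begin{enumerate}
\item[(F1)] $\vs(\bb_t)$ is nondecreasing in $t$ \cite[Proposition~4]{KB}.
\item[(F2)] For $0<\delta\le1/2$, at most $\lceil(1-c)^2/(\delta(1-\delta)c^3)\rceil$ times $t$ satisfy $\max_m\bb_t(m)<1-\delta$ \cite[Corollary~1]{KB}.
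\item[(F3)] If $\bb_t(m)>1-c^2/4$, then $\pi_{t+1}$ maximizes $\bP(\cdot,m)$ \cite[Proposition~5]{KB}.
\end{enumerate}

\begin{proposition}\label{prop:time}
In a well-separated instance, $\Pi_{T^\star}$ contains an optimal policy, where $T^\star=\lceil55c^{-7}(3L/c)^{n-1}\rceil$.
\end{proposition}

A long stay near one type can make other types exponentially unlikely, and this can lengthen the next stay. The main step is to show that each type has at most one long stay.

\begin{proof}[\proofof{Proposition}{prop:time}]
Fix an optimal policy. An \emph{$m$-stay} is a maximal interval $[s,s')$ of times with $\bb_t(m)\ge1-c^2/5$, where $s'$ may be infinite. By (F2), at most $6c^{-5}$ times belong to no stay.

By (F3), during an $m$-stay the policy recommends the favorite category $k$ of $m$. Put $\rho=\bP(k,m)\ge c$. For $t$ in the stay and $m'\ne m$, we have $\bb_{t+1}(m')\le\bb_t(m')/(\bb_t(m)\rho)\le c/4$. So every finite stay is followed by a time in no stay. There are thus at most $6c^{-5}$ finite stays, and they are followed by an infinite one.

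Within an $m$-stay, call $m'\ne m$ \emph{rising} if $\bP(k,m')\ge\rho+c$, and \emph{falling} if $\bP(k,m')\le\rho-c$. Every other type is one or the other. In each step, the odds $\bb_t(m')/\bb_t(m)$ are multiplied by at least $1/(1-c)$ for a rising type, and by at most $1-c$ for a falling type. Let $\beta=c^4/20$ and $\ell=\lceil c^{-1}\ln(1/\beta)\rceil\le4/c^2$, so that $(1-c)^\ell\le\beta$. Call the stay \emph{long} if $s'-s>2\ell$.

\paragraph{Each type has at most one long stay.}
In a long $m$-stay, the odds of the other types sum to at most $1$ at both times $s$ and $s+2\ell$. At time $s+\ell$, the falling types therefore have mass at most $\beta$, and so do the rising types. Under any policy, type $m$ has value at most $v=\rho/(1-\rho)$ and every type has value at most $1/c$. Hence
\begin{equation}\label{eq:middle}
\vs(\bb_{s+\ell})\le v+2\beta/c=v+c^3/10 .
\end{equation}
Suppose that $s'$ is finite. At time $s'$ the falling types have mass at most $\beta$, so the rising types have mass above $c^2/5-\beta>0$. Repeating $k$ forever gives each rising type a value of at least $v+c$. Thus
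\[
\vs(\bb_{s'})>v+c\,(c^2/5-\beta)-\beta/c\ge v+c^3/10 .
\]
A later long $m$-stay would satisfy~\eqref{eq:middle} and so contradict (F1).

\paragraph{Adding up the lengths.}
We have just seen that a finite long stay has a rising type. Its odds are at least $e^{-L(s+1)}$ at time $s$ and at most $1$ at time $s'-1$. Hence $s'-1-s\le L(s+1)/c$, which gives $s'+1\le(3L/c)(s+1)$. There are at most $n-1$ finite long stays, since the infinite stay is also long. At most $6c^{-5}(2\ell+1)\le54c^{-7}$ times lie outside long stays. The infinite stay therefore starts by time $(1+54c^{-7})(3L/c)^{n-1}\le T^\star$.
\end{proof}

We can now state the main algorithmic result.

\begin{theorem}\label{thm:exact}
On well-separated instances with $n$ user types, an optimal policy and the exact value $\vs$ can be computed in time $(L/c)^{O(n^2)}\gamma^{-O(n)}$. For $n=2$, time $\poly(L,1/c)$ suffices.
\end{theorem}

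\begin{proof}[\proofof{Theorem}{thm:exact}]
By Proposition~\ref{prop:time}, every $T^\star$-optimal policy is optimal. Apply Theorem~\ref{thm:finite} with $d\le n-1$, or Proposition~\ref{prop:two} if $n=2$.
\end{proof}

\subsection{Perturbed Priors}\label{sec:smooth}

For a positive vector $\bm u$, let $z(\bm u)=(\ln(\bm u(m)/\bm u(n)))_{m<n}$. For $\phi\ge1$, call a random prior \emph{$\phi$-smooth} if $z(\bq)$ has a density bounded by $\phi$. For example, take arbitrary logits, add independent uniform noise from an interval of length $\sigma\le1$, and apply the softmax function. The result is $\sigma^{-(n-1)}$-smooth.

Since the prior is now real, we count arithmetic operations and comparisons. In this subsection, $L$ is an integer that bounds the encoding length of $\bP$ and satisfies $\min_m\bq(m)\ge e^{-L}$ almost surely. The operation count and correctness in Theorem~\ref{thm:finite}, and Proposition~\ref{prop:time}, use only these properties.

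\begin{theorem}\label{thm:smooth}
Let $\bP$ be arbitrary, let $\bq$ be $\phi$-smooth, and let $\eta\in(0,1)$. For a suitable $\delta$, Algorithm~\ref{alg:plan} uses $(TL)^{O(n^2)}(\phi/\eta)^{O(n)}$ operations and returns a $T$-optimal policy with probability at least $1-\eta$. If the instance is well-separated, taking $T=T^\star$ gives an optimal policy with this probability, using $(L/c)^{O(n^2)}(\phi/\eta)^{O(n)}$ operations.
\end{theorem}

One might expect an optimal policy to steer many priors into a narrow region in which the winner is hard to identify. Proposition~\ref{prop:merge} rules this out.

\begin{proof}[\proofof{Theorem}{thm:smooth}]
For each prior, select the first $T$-optimal policy in a fixed order on $\Pi_T$. This partitions the priors into finitely many measurable sets. Fix $1\le t\le T$. On each set, $\by_t/\bq$ is a fixed vector, so the map $z(\bq)\mapsto z(\by_t)$ is a translation. By Proposition~\ref{prop:merge}, the images of different sets are disjoint. Hence $z(\by_t)$ also has density at most $\phi$. The entries of $\by_t/\bq$ lie in $[e^{-TL},e^L]$, so $z(\by_t)\in[-R,R]^{n-1}$ for $R=(T+2)L$.

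Suppose that the selected policy is not $\delta$-stable. Then there are $t$, $a=\pi_t$, $b\ne a$ and $\hat\by$ within $\delta$ of $\by_t$ such that $S_{\hat\by}(a,b)\le0$. By Lemma~\ref{lem:winner}, $S_{\by_t}(a,b)>0$. So the linear form $\by\mapsto S_{\by}(a,b)$ has coefficients of both signs. Split it by sign as $S^+(\by)-S^-(\by)$, and let $\psi(\by)=\ln(S^+(\by)/S^-(\by))$. This function depends only on $z(\by)$, and $|\psi(\by)-\psi(\hat\by)|\le\dist(\by,\hat\by)$. It follows that $0<\psi(\by_t)\le\delta$.

For a fixed pair $a,b$, let $E$ be the part of $[-R,R]^{n-1}$ on which $0<\psi\le\delta$. Multiplying the coordinates of $\by$ that appear in $S^+$ by $e^{j\delta}$ adds exactly $j\delta$ to $\psi$. It also translates $z(\by)$ by at most $j\delta$ in each coordinate. Taking $j=0,\dots,\lfloor1/\delta\rfloor$ gives more than $1/\delta$ disjoint translates of $E$ inside $[-R-1,R+1]^{n-1}$. So $E$ has volume at most $\delta(3R)^{n-1}$.

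By a union bound over $t$, $a$ and $b$, the selected policy fails to be $\delta$-stable with probability at most $T|K|^2\phi\,\delta(3R)^{n-1}$. Take $1/\delta=\lceil T|K|^2\phi(3R)^{n-1}/\eta\rceil$, and apply Theorem~\ref{thm:finite} and Proposition~\ref{prop:time}.
\end{proof}

\section{Hardness of Exact Planning}

This section shows that Theorem~\ref{thm:exact} needs both its dependence on $\gamma$ and an exponent that grows with $n$. Subsection~\ref{sec:clock} embeds a quadratic optimization problem in \prob{}. Subsections~\ref{sec:three} and~\ref{sec:eth} use this embedding in two reductions.

\subsection{Preliminaries: A Clock and a Quadratic Objective}\label{sec:clock}

Every category is available in every round, so we first build a clock that makes the RS use a prescribed menu in each round. Fix $N\ge3$ and $n\ge2$. In Subsections~\ref{sec:clock} and~\ref{sec:three}, $O(\cdot)$ hides factors bounded by a fixed polynomial in $N$ and $n$, and applies entrywise. Let $h=(Nn)^{-C}$, where the integer $C$ is an absolute constant that is large enough for the comparisons below.

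Let $r=1+1/N$. Give type $n$ prior probability $1/2$, and split the rest equally. For $1\le t\le N$, define the \emph{base row} $\bB_t$ by
\[
\bB_t(m)=h^2\bigl(1-h(m+r^{2t-2})\bigr)\quad(m<n),\qquad \bB_t(n)=h^2\bigl(r+2hr^{t-1}\bigr).
\]
Let $\bar\bw_t$, $\bar\by_t$ and $\bar V\le1$ belong to the policy $\bB_1,\bB_2,\dots,\bB_N,\bB_N,\dots$. For $\xi,\xi'\in\mathbb R^M$, let $\mathbb E_t[\xi]$ be the mean of $\xi$ under $\bar\by_t/\|\bar\by_t\|_1$, and let
\[
\langle\xi,\xi'\rangle_t=\|\bar\by_t\|_1\bigl(\mathbb E_t[\xi\xi']-\mathbb E_t[\xi]\,\mathbb E_t[\xi']\bigr).
\]
Suppose that each round $1<t<N$ has a nonempty finite \emph{menu} $X_t\subset\mathbb Q^M\times\mathbb Q$. A selection of one pair $(\xi_t,\beta_t)$ from each menu has objective
\[
\Phi=\sum_t\beta_t+\sum_{s<t}\langle\xi_s,\xi_t\rangle_t .
\]
Choose $Z\ge1$ with $2\|\xi\|_\infty\le Z$ and $|\beta|\le Z^2\|\bar\by_t\|_1$ for all $t$ and $(\xi,\beta)\in X_t$. For $0<\lambda\le h^2/(2Z)$, let $\mathcal I_\lambda$ be the instance whose rows are $\bB_1$, $\bB_N$, and
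\[
\bB_t\Bigl(\bm1+\lambda\bigl(\xi-\mathbb E_t[\xi]\bm1\bigr)+\frac{\lambda^2\beta}{\|\bar\by_t\|_1}\bm1\Bigr)\qquad\text{for }1<t<N,\ (\xi,\beta)\in X_t .
\]
We call these the \emph{variants} of $\bB_t$. Each of $\bB_1$ and $\bB_N$ is its own only variant.

\begin{lemma}\label{lem:embed}
The instance $\mathcal I_\lambda$ has $c\ge h^4$, all its optimal policies lie in $\Pi_N$, and
\[
\bigl|\vs-\bar V-\lambda^2\max\Phi\bigr|\le3^N(\lambda Z)^3 .
\]
\end{lemma}

\begin{proof}[\proofof{Lemma}{lem:embed}]
A variant differs from its base row by $O(h^4)$. Any two entries of a base row differ by at least $h^3$. Among the base rows, each type $m<n$ prefers $\bB_1$ and type $n$ prefers $\bB_N$, by at least $h^3/N$. All entries are $O(h^2)$. Hence $c\ge h^4$.

For a belief $\bb$, write $o=\bb(n)/(1-\bb(n))$. Completing the square gives
\[
\sum_m\bb(m)\bB_s(m)=f(\bb)-h^3\,\frac{(o-r^{s-1})^2}{1+o},
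\]
where $f(\bb)$ does not depend on $s$. Every row equals $h^2((1,\dots,1,r)+O(h))$. Under any policy, $o$ therefore increases in every round, and it equals $r^{t-1}+O(h)$ before round $t\le N$. In such a round, the immediate reward of $\bB_t$ exceeds that of every other base row by at least $h^3/(4N^2)-O(h^4)$. After round $N$, the advantage of $\bB_N$ only grows. Indeed, $\bB_N-\bB_s$ is positive in coordinate $n$ and has one common negative value in the other coordinates.

Passing to variants changes the immediate reward by $O(h^4)$. Conditional on reaching the current round, all later rounds together contribute $O(h^4)$. So every optimal policy uses a variant of $\bB_{\min\{t,N\}}$ in round $t$. Such policies correspond to selections, and their value is
\[
\sum_{u\ge1}\sum_m\bar\bw_u(m)\prod_{1<t\le\min\{u,N-1\}}\Bigl(1+\lambda\bigl(\xi_t(m)-\mathbb E_t[\xi_t]\bigr)+\frac{\lambda^2\beta_t}{\|\bar\by_t\|_1}\Bigr).
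\]
Expand in $\lambda$, using $\sum_{u\ge t}\bar\bw_u=\bar\by_t$. The constant term is $\bar V$. The linear term vanishes because of the centering, and the quadratic term is $\lambda^2\Phi$. Each product has at most $3^N$ further monomials, each of absolute value at most $(\lambda Z)^3$. The weights $\bar\bw_u(m)$ sum to $\bar V\le1$, which gives the error bound.
\end{proof}

We use the lemma as follows. Suppose that either $\max\Phi=\Phi_0$ or $\max\Phi\le\Phi_0-\Delta$, for known $\Phi_0$ and $\Delta>0$. If also $\lambda\le\Delta/(3^{N+1}Z^3)$, then
\begin{equation}\label{eq:gap}
\max\Phi=\Phi_0\iff\vs\ge\bar V+\lambda^2(\Phi_0-\Delta/2).
\end{equation}

\subsection{Three User Types}\label{sec:three}

\begin{theorem}\label{thm:hard}
There is a constant $C_0$ such that deciding whether $\vs\ge\kappa$, for a given rational $\kappa$, is NP-complete on instances with three user types and $c\ge|K|^{-C_0}$. Hardness holds even if every optimal policy lies in $\Pi_{|K|}$.
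\end{theorem}

We reduce from \textsc{Partition}~\cite{Karp}, which asks for a signed sum that cancels. The obstacle is that the forms $\langle\cdot,\cdot\rangle_t$ are positive semidefinite, so they reward moving the belief repeatedly in one direction. With three types, however, the beliefs form a plane, and the shape of the form changes from round to round. We tie two consecutive choices together so that the pair moves the belief mostly along one axis and responds to earlier moves mostly along the other. Small corrections to these directions then produce a negative square.

\begin{proof}[\proofof{Theorem}{thm:hard}]
By Proposition~\ref{prop:time}, an optimal policy has a polynomial-size description, so the problem is in NP. For hardness, let $a_1,\dots,a_\ell$ be positive integers with sum $A$. We must decide whether $\sum_is_ia_i=0$ for some $s\in\{\pm1\}^\ell$. Take $n=3$ and $N=8\ell+2$.

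\paragraph{Coordinates.}
For $x\in\mathbb R^2$, let $\xi(x)=(x_1-x_2,\;x_2-x_1,\;x_1+x_2)$. Define the symmetric rational matrix $G_t$ by $\langle\xi(x),\xi(x')\rangle_t=x^\top G_tx'$. For $t\le N$ we have $\bar\by_t=\frac12h^{2t}((\frac12,\frac12,r^t)+O(h))$. Hence $G_t=h^{2t}\hat G_t$, where
\[
\hat G_t=\frac12\begin{pmatrix}g_t+1&g_t-1\\ g_t-1&g_t+1\end{pmatrix}+O(h),\qquad g_t=\frac{r^t}{1+r^t}\in\Bigl[\frac12,\frac34\Bigr].
\]
The main term has eigenvalue $g_t$ on $(1,1)$ and eigenvalue $1$ on $(1,-1)$. For $t<N$, both off-diagonal entries of $\hat G_t^{-1}\hat G_{t+1}$ are therefore
\begin{equation}\label{eq:twist}
\frac12\Bigl(\frac{g_{t+1}}{g_t}-1\Bigr)+O(h)=\frac1{2N(1+r^{t+1})}+O(h)\ge\frac1{8N}.
\end{equation}

\paragraph{The menus.}
Put $R_j=h^{-4j}$, $R'_i=R_i+a_i/A$ and $\mu=h/R_{2\ell+1}$. For $1\le i\le\ell$, write $i^*=2\ell+1-i$, and define the column vectors
\[
D_i=(R_i,\,0),\quad F_i=(-\mu R_i,\;h/R_i),\qquad D_{i^*}=(-R'_i,\;R_{i^*}),\quad F_{i^*}=(\mu R'_i,\;0).
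\]
For $1\le j\le2\ell$, \emph{block} $j$ consists of rounds $4j$ and $4j+1$. Let
\[
v_j=(G_{4j}-G_{4j+1})^{-1}(F_j-G_{4j+1}D_j),\qquad v'_j=D_j-v_j .
\]
The inverse exists because $G_{4j}-G_{4j+1}=R_j^{-2}(\hat G_{4j}+O(h^2))$. By construction,
\begin{equation}\label{eq:block}
v_j+v'_j=D_j,\qquad G_{4j}v_j+G_{4j+1}v'_j=F_j .
\end{equation}
Set $X_{4j}=\{(\pm\xi(v_j),0)\}$ and $X_{4j+1}=\{(\pm\xi(v'_j),0)\}$. Every other menu is $\{(\bm0,0)\}$. A selection is thus a choice of signs $\sigma_j,\sigma'_j$ for each block.

\paragraph{The two signs in a block agree.}
Let $(u,u')$ be the pair of unit vectors $((1,0),(0,1))$ if $j\le\ell$, and $((0,1),(1,0))$ otherwise. Since $\mu R_i=h/R_{i^*}$ and $i^*>i$, in both cases
\[
D_j=R_j\bigl(u+O(h)\bigr),\qquad F_j=hR_j^{-1}\bigl(u'+O(h)\bigr).
\]
Substituting these and $G_{4j+1}=h^2R_j^{-2}\hat G_{4j+1}$ gives
\[
v_j=hR_j\bigl(\hat G_{4j}^{-1}u'+O(h)\bigr),\qquad v'_j=R_j\bigl(u+O(h)\bigr).
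\]
By~\eqref{eq:twist}, the coefficient of $\sigma_j\sigma'_j$ in $\Phi$ is
\[
J_j=v_j^\top G_{4j+1}v'_j=h^3\bigl(u'^\top\hat G_{4j}^{-1}\hat G_{4j+1}u+O(h)\bigr)\ge\frac{h^3}{9N}.
\]
Any coefficient that couples a sign of block $j$ with a sign of a later block $j'$ is $O(R_j\cdot R_{j'}^{-2}\cdot R_{j'})=O(h^4)$. These estimates are uniform in the $a_i$, because $a_i/A\le1$. If $\sigma'_j\ne\sigma_j$, flipping $\sigma'_j$ raises $\Phi$ by at least $2J_j-O(h^4)>0$. So every maximizer has $\sigma'_j=\sigma_j$ for all $j$.

\paragraph{The remaining objective.}
When the signs agree, \eqref{eq:block} gives the exact identity
\[
\Phi=\sum_jJ_j+\sum_{j<j'}\sigma_j\sigma_{j'}D_j^\top F_{j'} .
\]
The second coordinate of $D_j$ vanishes for $j\le\ell$, and that of $F_{j'}$ vanishes for $j'>\ell$. As $j<j'$, only first coordinates contribute. Write $s_i=\sigma_i$, $s'_i=\sigma_{i^*}$, $Y=\sum_is_iR_i$ and $Y'=\sum_is'_iR'_i$. Then
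\[
\Phi=\sum_jJ_j+\mu\Bigl(YY'-\sum_{i<i'}s_is_{i'}R_iR_{i'}-\sum_{i<i'}s'_is'_{i'}R'_iR'_{i'}\Bigr)=\Phi_0-\frac\mu2(Y-Y')^2,
\]
where $\Phi_0=\sum_jJ_j+\frac\mu2\sum_i\bigl(R_i^2+(R'_i)^2\bigr)$. Now
\[
Y-Y'=\sum_i(s_i-s'_i)R_i-\frac1A\sum_is'_ia_i .
\]
The first sum is an even integer. It vanishes only if $s=s'$, because each $R_i$ exceeds the sum of its predecessors. The second term has absolute value at most $1$. Hence $Y=Y'$ if and only if $s=s'$ and $\sum_is_ia_i=0$. Otherwise $|Y-Y'|\ge1/A$.

So $\max\Phi=\Phi_0$ if a partition exists, and $\max\Phi\le\Phi_0-\mu/(2A^2)$ if not. The menus, $\Phi_0$, $\bar V$, $Z$ and a suitable $\lambda$ are rational and computable in polynomial time, so~\eqref{eq:gap} completes the reduction. Finally, $N\le|K|$. Lemma~\ref{lem:embed} therefore gives $c\ge|K|^{-8C}$ and places every optimal policy in $\Pi_{|K|}$.
\end{proof}

\subsection{The Dependence on the Number of Types}\label{sec:eth}

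Under the Exponential Time Hypothesis (ETH), no algorithm decides whether a graph on $\nu$ vertices has a $k$-clique in time $f(k)\nu^{o(k)}$, for any computable $f$~\cite{CHKX}.

\begin{proposition}\label{prop:eth}
Under ETH, no algorithm computes $\vs$ on well-separated instances in time $f(n)\,(L/(c\gamma))^{o(n)}$, for any computable $f$. Likewise, no algorithm computes a $T$-optimal policy in time $f(n)\,(TL/\gamma)^{o(n)}$.
\end{proposition}

\begin{proof}[\proofof{Proposition}{prop:eth}]
Take a simple graph on $\{1,\dots,\nu\}$ with at least one edge, and let $k\ge3$. Set $n=2k+1$ and $N=\binom k2+2$. Identify the rounds $1<t<N$ with the pairs $\{i,j\}\subset\{1,\dots,k\}$. Let $\chi_{t,i}$ be the vector supported on types $2i-1$ and $2i$ that satisfies $\chi_{t,i}(2i-1)-\chi_{t,i}(2i)=1$ and $\mathbb E_t[\chi_{t,i}]=0$. For every $\xi$,
\[
\langle\xi,\chi_{t,i}\rangle_t=\omega_{t,i}\bigl(\xi(2i-1)-\xi(2i)\bigr),\qquad\omega_{t,i}=\frac{\bar\by_t(2i-1)\,\bar\by_t(2i)}{\bar\by_t(2i-1)+\bar\by_t(2i)}>0 .
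\]
The menu of round $t=\{i,j\}$ has one entry for each ordered pair $(u_{t,i},u_{t,j})$ of adjacent vertices, with $\xi=u_{t,i}\chi_{t,i}+u_{t,j}\chi_{t,j}$. Then $\langle\xi_s,\xi_t\rangle_t=\sum_{i\in s\cap t}\omega_{t,i}u_{s,i}u_{t,i}$. Each square $u_{t,i}^2$ depends on the choice in one round only, so we can choose the terms $\beta$ to make
\[
\Phi=-\frac12\sum_{s<t}\ \sum_{i\in s\cap t}\omega_{t,i}\,(u_{s,i}-u_{t,i})^2 .
\]
This is zero exactly when all rounds agree on a vertex for each $i$, and then these vertices form a clique. So $\max\Phi=0$ if a $k$-clique exists, and $\max\Phi\le-\frac12\min_{t,i}\omega_{t,i}$ otherwise.

The base rows, $h$, and all $\chi_{t,i}$ and $\omega_{t,i}$ depend only on $k$. We may thus apply~\eqref{eq:gap} with $Z=f_1(k)\nu$ and $1/\lambda=f_2(k)\nu^3$, for computable integer functions $f_1,f_2$. The entries of $\bP$ then have a common denominator of the form $f_3(k)\nu^6$. Hence $L$, $1/c$ and $1/\gamma$ are at most $f_4(k)\nu^{7}$. Lemma~\ref{lem:embed} also allows $T=N$. Either algorithm would therefore decide the clique problem in time $f_5(k)\nu^{o(k)}$.
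\end{proof}

\section{Discussion and Future Work}

We have shown that optimal recommendations under churn can be recovered exactly from an approximate final belief. For a fixed number of types and polynomially bounded $1/c$, exact planning resembles the knapsack problem: it is NP-hard, pseudo-polynomial, and polynomial with high probability after perturbation. Keinan and Ben-Porat suggest convergence time as a measure of an instance's difficulty. Theorem~\ref{thm:finite} confirms this when the log-rank is bounded and $1/\gamma$ is polynomial. Theorem~\ref{thm:hard} shows that fast convergence alone is not enough.

Several questions remain. First, the exponent in Theorem~\ref{thm:finite} has the optimal order under ETH, but the exponent in Theorem~\ref{thm:exact} is quadratic in $n$, while our lower bound is linear. Second, exact infinite-horizon optimality relies on well-separatedness, and the runtime is polynomial in $1/c$ rather than in $\log(1/c)$. Without separation, we obtain only exact $T$-optimal policies and Corollary~\ref{cor:eps}. Third, we have not implemented the algorithm, and we make no claim about its speed relative to branch-and-bound in practice. Finally, decoding uses the fact that a surviving user has a single possible history. If users may stay after a dislike, a policy becomes a tree, and we do not know whether any part of the method carries over.

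\end{document}
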